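\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\bb}{\mathbb}
\newcommand{\Scr}{\mathscr}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Characteristic Kernels and Spectral Support:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded kernel maps each probability measure to a mean element in a
reproducing kernel Hilbert space, and is called \emph{characteristic} when this
map is injective. Sriperumbudur, Gretton, Fukumizu, Sch\"olkopf and Lanckriet
showed that, among real, bounded, continuous, translation invariant kernels on
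$\bb{R}^d$, the characteristic ones are exactly those whose spectral measure
has full support. We give a short elementary proof of this theorem. If the
spectral measure vanishes near a point $a\ne0$, then a suitably scaled Fej\'er
density $q(x)$ and the density $(1+\sin a^Tx)\,q(x)$ have the same mean
element. This follows from one calculus identity, which we prove by a change of
variable, and the same identity gives the other direction. Bochner's theorem is
needed to state the result, but no theorem of Fourier analysis is quoted in the
proof.
\end{abstract}

\section{Introduction}\label{Sec:Introduction}
Many statistical procedures compare two distributions through the expectations
they assign to a class of functions. Taking this class to be the unit ball of a
reproducing kernel Hilbert space (RKHS) $\mathcal{H}$ with kernel $k$ gives the
\emph{maximum mean discrepancy} \citep{Gretton-07},
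\begin{equation}\label{Eq:MMD}
\gamma_k(\bb{P},\bb{Q})=\sup_{\Vert f\Vert_{\mathcal{H}}\le1}
\left|\int f\,d\bb{P}-\int f\,d\bb{Q}\right|.
\end{equation}
A two-sample test based on $\gamma_k$ is meant to detect every difference
between $\bb{P}$ and $\bb{Q}$, so one needs to know when $\gamma_k$ is a
metric. For translation invariant kernels on $\bb{R}^d$, the answer is the main
theorem of \citet[Theorem 9]{Sriperumbudur-10}: the spectral measure $\Lambda$
of $k$ must have full support, and this is enough.\footnote{Numbered references
to that paper follow the arXiv version.} The same condition appears in the
study of universal kernels \citep{Carmeli-10,Sriperumbudur-11}. See
\citet{Modeste-24} for unbounded kernels and \citet[Chapter 6]{Lin-26} for a
recent exposition.

Sufficiency is usually deduced from the uniqueness theorem for characteristic
functions. The work lies in necessity, where a \emph{gap}, i.e., a nonempty
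open set of $\Lambda$-measure zero, has to be turned into a pair
$\bb{P}\ne\bb{Q}$ with $\gamma_k(\bb{P},\bb{Q})=0$. The first proof
\citep{Sriperumbudur-08} used distribution theory. We know of three simpler
arguments.
\begin{itemize}
\item[(a)] \citet{Sriperumbudur-10} place a symmetric pair of smooth bumps in
the gap, away from the origin. The inverse Fourier transform is a Schwartz
function, so a small multiple of it can be added to a Cauchy-type density
without losing positivity. A lemma with five conditions (their Lemma 16) then
certifies the resulting pair.
\item[(b)] One can shorten (a) by taking $\bb{P}$ and $\bb{Q}$ to be the
normalized positive and negative parts of the Schwartz function, as in Lemma 8
of the same paper. This still needs smooth bumps, the decay of their
transforms, and Fourier inversion.
\item[(c)] \citet{Fukumizu-09}, who work on locally compact Abelian groups,
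replace the bump by a convolution of two indicator functions. Bochner's theorem
shows that it is the transform of a positive measure. They multiply this
measure by a cosine, which moves its spectrum into the gap and away from the
origin. The total variation of the resulting signed measure is then used to
form two probability measures.
\end{itemize}

\subsection{Contributions}
Each of (a)--(c) uses a theorem of Fourier analysis to produce a signed
measure, arranges for it to be real and of total mass zero, and then converts
it into two probability measures. We show that the two probability densities
can simply be written down:
\begin{equation}\label{Eq:pair}
q(x)\propto\prod_{j=1}^d\frac{1-\cos rx_j}{x_j^2}
\qquad\text{and}\qquad p(x)=(1+\sin a^Tx)\,q(x),
\end{equation}
where $a+(-r,r)^d$ is any $\Lambda$-null cube with $a\ne0$. The function $p$ is
a density because the sine is odd and bounded by one. There is no amplitude to
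estimate and no signed measure to decompose. The cube may contain the origin,
and the symmetry of $\Lambda$ need not be established. The one property of $q$
that needs proof comes from a change of variable, and it also replaces the
uniqueness theorem in the proof of sufficiency. Table~\ref{tab:summary}
summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{|lcccc|}\hline
Ingredient & (a) & (b) & (c) & Section~\ref{subsec:proofs}\\\hline\hline
Smooth bumps and decay of their transforms & Yes & Yes & No & No\\
Fourier inversion or Bochner's theorem to build the pair & Yes & Yes & Yes & No\\
Symmetric gap that avoids the origin & Yes & Yes & Yes & No\\
Tail comparison or Jordan decomposition & Yes & Yes & Yes & No\\
Uniqueness theorem quoted for sufficiency & Yes & Yes & Yes & No\\
The calculus identity of Lemma~\ref{lem:tent} & No & No & No & Yes\\\hline
\end{tabular}
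\caption{What the arguments (a)--(c) and the present proof rely on.}
\label{tab:summary}
\end{table}

The theorem is not new, and neither are the separate ingredients. The closest
argument is (c), to which we owe the idea of modulating a positive measure with
small spectrum. Densities of the form $(1+\alpha\sin a^Tx)\,q(x)$ occur in
\citet{Sriperumbudur-10}, both on the torus with $q$ uniform (proof of their
Theorem 14) and on $\bb{R}$ as examples with small positive $\gamma_k$ (their
Example 6). Lemma~\ref{lem:tent} is the classical Fej\'er pair, which has long
been used to build characteristic functions that agree on an interval
\citep[Section XV.2]{Feller-71}. The scaling integral in its proof is familiar
from energy statistics \citep[Lemma 1]{Szekely-07}. The smoothing step that
ends the proof of sufficiency is the textbook argument for uniqueness
\citep[Section XV.3]{Feller-71}, with a tent function in place of a Gaussian.
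Our contribution is to combine these so that the first five rows of
Table~\ref{tab:summary} are no longer needed.

\subsection{Definitions and notation}
We write $\Scr{P}$ for the Borel probability measures on $\bb{R}^d$, and
$u_+:=\max(u,0)$. For a finite complex Borel measure $\mu$ and a bounded
measurable function $g$, set
\[
\phi_\mu(\omega):=\int e^{i\omega^Tx}\,d\mu(x),\qquad
(g\ast\mu)(y):=\int g(y-x)\,d\mu(x).
\]
The function $\phi_\mu$ is bounded, and it is continuous by dominated
convergence. For a nonnegative measure $\Lambda$, the support $\supp(\Lambda)$
is the complement of the union of all $\Lambda$-null open sets. Thus
$\supp(\Lambda)=\bb{R}^d$ means that $\Lambda$ has no gap.

\section{Hilbert Space Embedding with Translation Invariant Kernels}
\label{Sec:embedding}
We work under the same hypothesis as \citet{Sriperumbudur-10}.
\begin{assumption}\label{assume}
The function $\psi:\bb{R}^d\to\bb{R}$ is bounded, continuous and positive
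definite, and $k(x,y)=\psi(x-y)$.
\end{assumption}
Bochner's theorem \citep[Theorem 6.6]{Wendland-05} states that every such
$\psi$ has the form
\begin{equation}\label{Eq:Bochner}
\psi(x)=\int e^{-ix^T\omega}\,d\Lambda(\omega)
\end{equation}
for a finite nonnegative Borel measure $\Lambda$ on $\bb{R}^d$, the
\emph{spectral measure}. We use it only to define $\Lambda$.

\begin{definition}[Characteristic kernel]\label{def:char}
The kernel $k$ is \emph{characteristic} if the embedding
$\bb{P}\mapsto\int k(\cdot,x)\,d\bb{P}(x)=\psi\ast\bb{P}$ is injective on
$\Scr{P}$.
\end{definition}
This is the same as asking that $\gamma_k$ be a metric, for the following
standard reason. Each $f\in\mathcal{H}$ is continuous and bounded by
$\sqrt{\psi(0)}\,\Vert f\Vert_{\mathcal{H}}$, so the functional
$f\mapsto\int f\,d\bb{P}$ has a Riesz representer in $\mathcal{H}$. Taking
$f=k(\cdot,y)$ shows that its value at $y$ is $(\psi\ast\bb{P})(y)$. Hence
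(\ref{Eq:MMD}) reads
$\gamma_k(\bb{P},\bb{Q})=\Vert\psi\ast\bb{P}-\psi\ast\bb{Q}\Vert_{\mathcal{H}}$.

For any function $\psi$ of the form (\ref{Eq:Bochner}) and any finite complex
Borel measure $\mu$, Fubini's theorem gives
\begin{equation}\label{Eq:Fubini}
(\psi\ast\mu)(y)=\int e^{-iy^T\omega}\,\phi_\mu(\omega)\,d\Lambda(\omega),
\qquad y\in\bb{R}^d.
\end{equation}

\section{The Condition for Characteristic Kernels on $\bb{R}^d$}
\label{Sec:main}
We now state the theorem. It does not require $\psi$ to be integrable or
$\Lambda$ to have a density.

\begin{theorem}[\citealp{Sriperumbudur-10}, Theorem 9]\label{thm:main}
Under Assumption~\ref{assume}, the kernel $k$ is characteristic if and only if
$\supp(\Lambda)=\bb{R}^d$.
\end{theorem}

Both directions use a narrow tent function. For necessity we place it in the
frequency domain, inside a gap of $\Lambda$. For sufficiency we place it in the
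sample space, where it approximates a point mass.

\subsection{Proofs}\label{subsec:proofs}
\begin{lemma}[Tents are characteristic functions]\label{lem:tent}
For $r>0$, let $T_r(\omega):=\prod_{j=1}^d(1-|\omega_j|/r)_+$. There is an even
probability density $q_r$ on $\bb{R}^d$ such that
\[
\int e^{i\omega^Tx}\,q_r(x)\,dx=T_r(\omega),\qquad\omega\in\bb{R}^d.
\]
\end{lemma}
\begin{proof}
Let $d=1$ and $c:=\int_{\bb{R}}(1-\cos x)\,x^{-2}\,dx\in(0,\infty)$. A change
of variable gives $\int_{\bb{R}}(1-\cos tx)\,x^{-2}\,dx=c|t|$ for all
$t\in\bb{R}$. Put $q_r(x):=(1-\cos rx)/(crx^2)$, which is even and nonnegative.
Divide the identity
\[
2\cos(\omega x)(1-\cos rx)
=[1-\cos(\omega+r)x]+[1-\cos(\omega-r)x]-2[1-\cos\omega x]
\]
by $2crx^2$ and integrate, to get
\[
\int_{\bb{R}}\cos(\omega x)\,q_r(x)\,dx
=\frac{|\omega+r|+|\omega-r|-2|\omega|}{2r}=T_r(\omega).
\]
The case $\omega=0$ shows that $q_r$ has mass one, and the sine integral
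vanishes because $q_r$ is even. For $d>1$, take the product over the
coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\Rightarrow$) Suppose $\supp(\Lambda)\ne\bb{R}^d$. Then some cube
$a+(-r,r)^d$ with $a\ne0$ and $r>0$ is $\Lambda$-null. For
$d\mu(x)=e^{-ia^Tx}q_r(x)\,dx$, Lemma~\ref{lem:tent} gives
$\phi_\mu(\omega)=T_r(\omega-a)$, which vanishes outside this cube. So
$\psi\ast\mu=0$ by (\ref{Eq:Fubini}). Since $\psi$ is real, taking imaginary
parts gives
\[
\int\psi(y-x)\sin(a^Tx)\,q_r(x)\,dx=0,\qquad y\in\bb{R}^d.
\]
The function $p(x):=(1+\sin a^Tx)\,q_r(x)$ is nonnegative, and it has mass one
because $\sin(a^Tx)\,q_r(x)$ is odd. By the last display, the densities $p$ and
$q_r$ have the same embedding. They define different measures, since
$\sin a^Tx\ne0$ almost everywhere. Hence $k$ is not characteristic.

\medskip\noindent
($\Leftarrow$) Suppose $\supp(\Lambda)=\bb{R}^d$ and
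$\psi\ast\bb{P}=\psi\ast\bb{Q}$, and let $\mu:=\bb{P}-\bb{Q}$. Integrating
(\ref{Eq:Fubini}) against $d\mu(y)$ gives $\int|\phi_\mu|^2\,d\Lambda=0$, by
Fubini's theorem. The open set $\{\phi_\mu\ne0\}$ is therefore $\Lambda$-null,
hence empty. By Lemma~\ref{lem:tent}, the even function $T_r$ is itself of the
form (\ref{Eq:Bochner}), with spectral measure $q_r(\omega)\,d\omega$. Applying
(\ref{Eq:Fubini}) to $T_r$ gives $T_r\ast\bb{P}=T_r\ast\bb{Q}$ for every $r>0$.

Now $T_1$ is a probability density. Take independent $X\sim\bb{P}$,
$Y\sim\bb{Q}$ and $Z\sim T_1$. Then $X+rZ$ and $Y+rZ$ have the same density,
$r^{-d}\,T_r\ast\bb{P}=r^{-d}\,T_r\ast\bb{Q}$. Letting $r\to0$, dominated
convergence gives $\bb{E}f(X)=\bb{E}f(Y)$ for every bounded continuous $f$, so
$\bb{P}=\bb{Q}$.
\end{proof}

\begin{remark}\label{rem:main}
(a) The proof shows equally that the two densities
$(1\pm\sin a^Tx)\,q_r(x)$ have the same embedding. They are mirror images of
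each other. So if a kernel satisfying Assumption~\ref{assume} is not
characteristic, it already fails to distinguish some asymmetric random vector
$X$ from $-X$.

(b) The hypothesis that $\psi$ is real is used once, in taking imaginary parts,
and it cannot be dropped. Let $\Lambda$ be the standard exponential
distribution, so that $\psi(x)=1/(1+ix)$. If $\mu=\bb{P}-\bb{Q}$ and
$\psi\ast\mu=0$, then, as above, $\phi_\mu$ vanishes on $[0,\infty)$. Since
$\phi_\mu(-\omega)=\overline{\phi_\mu(\omega)}$, it vanishes everywhere. The
embedding is thus injective although $\Lambda$ has a gap.
\end{remark}

The following example carries out the construction for the sinc kernel. It may
be compared with Example 4 of \citet{Sriperumbudur-10}.
\begin{example}
Let $\psi(x)=\sin(x)/x$ on $\bb{R}$, so that $\Lambda$ is the uniform
distribution on $[-1,1]$. The interval $(1,3)$ is a gap, and we take $a=2$ and
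$r=1$. The measures $\bb{Q}$ and $\bb{P}$ with densities
\[
q(x)=\frac{1-\cos x}{\pi x^2},\qquad
p(x)=(1+\sin2x)\,\frac{1-\cos x}{\pi x^2}
\]
satisfy $\gamma_k(\bb{P},\bb{Q})=0$. Indeed,
$\phi_\bb{P}(\omega)-\phi_\bb{Q}(\omega)
=\frac{1}{2i}[T_1(\omega+2)-T_1(\omega-2)]$ vanishes on $[-1,1]$. Here we have
inserted the classical value $c=\pi$, which the proof does not need.
\end{example}

\section{Conclusion and Discussion}
We have derived the characterization of translation invariant characteristic
kernels on $\bb{R}^d$ from Fubini's theorem, dominated convergence and one
change of variable. The proof shows that $\bb{R}^d$ can be handled in the way
\citet{Sriperumbudur-10} handle the torus. There, the spectrum of the uniform
density is a single point, and multiplying by a sine moves it onto a missing
frequency and its negative. On $\bb{R}^d$ there is no uniform density, but a
gap contains a whole cube, and the spectrum of a Fej\'er density fits inside
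it.

The earlier arguments keep two advantages that lie outside the statement of
Theorem~\ref{thm:main}. Smooth bumps give pairs with lighter tails than those
in (\ref{Eq:pair}), which have no first moment. The argument of
\citet{Fukumizu-09} applies to every locally compact Abelian group, whereas
Lemma~\ref{lem:tent} uses the dilations of $\bb{R}$.

\end{document}
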